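\documentclass[oneside]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\HH}{\mathsf{H}}

\begin{document}
\title{\bf The Optimal Size of Least-Squares-Based Neural Networks (LS-Nets) for Linear Parametric PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The LS-Net method solves a linear parametric PDE by minimizing the residual over the span of the outputs of a neural network. Its universal approximation theorem does not say how large this network must be. This work determines the size. Suppose that errors are measured in $H^k(\Omega)$, $\Omega\subset\mathbb R^d$, that the solutions are bounded in $H^{k+s}(\Omega)$, and let $m=\epsilon^{-d/s}$. We prove that a fully-connected sigmoid or $\mathrm{ReLU}^r$ network with
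\[
O\big(\min\{m,\ \sqrt{nm}+n^2\log m\}\big)
\]
weights matches any $n$-dimensional reduced space, up to a constant factor and an additive error $\epsilon$, at every value of the PDE parameter. The second bound is attained with only $n+1$ outputs. For $\mathrm{ReLU}^r$, this order is optimal, including the logarithm, with no restriction on the depth, weights, or least-squares coefficients. For the sigmoid, it is optimal up to a factor $\log^3m$ among networks whose weights and coefficients are at most exponential in a power of $m$. We apply the results to problems with algebraically and exponentially decaying widths.
\end{abstract}

\section{Introduction}

Inverse problems, optimal design, and uncertainty quantification require the solution of one Partial Differential Equation (PDE) for many values of a parameter $p$. A standard way of lowering the cost is to look for approximations
\begin{equation}\label{eq:sep}
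u^p(x)=\sum_{i=1}^N c_i(p)\,u_i(x)
\end{equation}
whose spatial factors $u_i$ are shared by all parameters.

Classical methods choose these factors in two ways. Finite element and spectral methods use only the regularity of the solutions. With $s$ derivatives beyond the energy norm in $d$ dimensions, they need about $m=\epsilon^{-d/s}$ functions to reach accuracy $\epsilon$. Reduced basis methods and the Proper Orthogonal Decomposition (POD) adapt the factors to the problem, and often need a much smaller number $n$ of them \cite{CD}. Each adapted function, however, is stored as a vector of length $m$.

Neural Networks (NNs) offer another way to store the factors, as in the trunk network of a DeepONet \cite{Lu}. In the LS-Net method of Baharlouei, Taylor, Uriarte, and Pardo \cite{LS}, later extended in \cite{LSR}, the $u_i$ are the outputs of one fully-connected NN, and a least-squares (LS) solver supplies the $c_i(p)$. The main theorem of \cite{LS} states that the mean-square error and residual can be made arbitrarily small. It bounds neither the number of outputs nor the number of weights.

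Quantitative results of two kinds are available. The first kind emulates a fixed basis. Lanthaler, Mishra, and Karniadakis \cite{LMK} do so for ReLU trunk networks in $L^2$, and \cite{DM,YZ} treat Sobolev norms. This takes about $m$ outputs and at least as many weights, so the LS system would be as large as a finite element system. The spectral lower bound of \cite{LMK} concerns the number of outputs. Smaller networks exist for analytic data \cite{MS}, while \cite{KPRS} uses reduced bases to approximate the map from $p$ to a discrete coefficient vector.

The second kind concerns a single function. Very deep ReLU networks reach accuracy $\epsilon$ with about $\sqrt m$ weights, and this is optimal \cite{Yar,Sie}; see \cite{Yang,Nag} for the roles of width and depth. Yang and He \cite{YH} obtain the same upper bound, up to logarithms, for the sigmoid and in Sobolev norms. Even when the reduced basis is regular enough for these results to apply, placing $n$ such networks side by side takes about $n\sqrt m$ nonzero weights, in a fully-connected network of size $n^2\sqrt m$. Gains from joint approximation have been studied for specially structured families \cite{DPG}. We know of no earlier result that determines the cost of a general $n$-dimensional space.

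In this work, we show that this cost is
\begin{equation}\label{eq:law}
\min\{m,\ \sqrt{nm}+n^2\log m\}.
\end{equation}
The second term is attained with $n+1$ outputs. The reduced space needs no additional regularity, and the error bound holds for every $p$. It therefore gives both the POD rate in mean square and the Kolmogorov width rate in the worst case. The lower bound applies to the span of the outputs, so it accounts for whatever the LS solver can gain from redundant outputs or ill-conditioned combinations.

Our proofs use several known ideas. Storing blocks of digits in single weights comes from the bit-extraction literature \cite{BHLM,Yar,VYS}, multilevel variable-length encoding from Siegel \cite{Sie}, and the simulation of stacks from Siegelmann and Sontag \cite{SS}. Difference quotients and steep rescalings of the activation are used as in \cite{Mha,YH}. The lower bounds count sign patterns as in \cite{War,GJ,MM,BHLM}. The new steps are the encoding of a whole subspace in operator norm, its decoding through a narrow network that widens only at the end, and a two-scale argument showing that this widening must cost $n^2\log m$.

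The results also have limitations. Like the theorem of \cite{LS}, they concern the existence of networks and the continuous residual, and say nothing about training or quadrature. The networks are deep and have large weights. The order \eqref{eq:law} is exact for $\mathrm{ReLU}^r$, whereas our lower bound for the sigmoid loses logarithms and needs a bound on the magnitudes of the weights and coefficients.

Section~\ref{sec:meth} describes the setting and states the theorems. Section~\ref{sec:model} applies them to two model problems, and Section~\ref{sec:concl} concludes. Appendices~\ref{app:up} and~\ref{app:low} prove the upper and lower bounds.

\section{Methodology}\label{sec:meth}

We first recall the residual minimization framework and the networks of \cite{LS}. We then state the approximation theorem and its converse.

\subsection{Parametric residual minimization}

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $k\ge0$ an integer, and $s>0$. We write $\|\cdot\|_t$ for the norm of the real Hilbert space $H^t(\Omega)$, and $\dist$ for the distance in $\mathbb U=H^k(\Omega)$. Let $\mathbb V$ be a Hilbert space and $\mathbb P$ a compact parameter space with a probability measure $\mu$. A \emph{parametric problem} is a family of linear equations $\mathscr B^p\mathfrak u^p=l^p$ in $\mathbb V^*$ whose solutions $\mathfrak u^p\in\mathbb U$ depend continuously on $p$, and such that
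\begin{equation}\label{eq:stab}
\gamma\|u\|_k\le\|\mathscr B^pu\|_{\mathbb V^*}\le\vartheta\|u\|_k,\qquad u\in\mathbb U,\ p\in\mathbb P,
\end{equation}
with $0<\gamma\le\vartheta$. Functions of $p$ that we integrate are assumed measurable.

Throughout, $\|\cdot\|_{\mathbb P}$ denotes either the $L^2(\mu)$ norm or the supremum norm on $\mathbb P$; all statements hold for both choices. The \emph{width}
\[
\delta_n=\inf_{X\subset\mathbb U,\ \dim X\le n}\big\|\dist(\mathfrak u^p,X)\big\|_{\mathbb P}
\]
is the POD error in the first case and the Kolmogorov width in the second. No representation \eqref{eq:sep} with $N\le n$ has a smaller error.

We always set
\[
m=\epsilon^{-d/s},\qquad \Phi(n,m)=\sqrt{nm}+n^2\log m,
\]
and assume $0<\epsilon\le\epsilon_0$. The threshold $\epsilon_0$ and the positive constants $c,C$ may depend on $\Omega$, $k$, $s$, the activation, and the fixed exponents in each statement. They do not depend on $n$, $\epsilon$, or the functions being approximated.

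\subsection{Neural network architecture}

As in \cite{LS}, a fully-connected NN with widths $N_0=d,N_1,\dots,N_K=N$ is given by
\[
L_0=x,\qquad L_\ell=\sigma(A_\ell L_{\ell-1}+b_\ell)\quad(1\le\ell\le K),\qquad \mathbf u^\alpha(x)=L_K\in\mathbb R^N.
\]
The vector $\alpha$ collects all entries of the $A_\ell$ and $b_\ell$, which we call \emph{weights}. Their number, including those equal to zero, is
\[
W=\sum_{\ell=1}^KN_\ell(N_{\ell-1}+1).
\]
Our upper bounds cover the sigmoid $\sigma(t)=1/(1+e^{-t})$ used in \cite{LS}, and $\mathrm{ReLU}^r(t)=\max\{t,0\}^r$ with an integer $r\ge k+2$.

\subsection{LS-Net method}

Let $\mathbb U^\alpha$ be the span of the components of $\mathbf u^\alpha$. The LS-Net solution $u^{p,\alpha}=\mathbf c^{p,\alpha}\cdot\mathbf u^\alpha$ minimizes $\|\mathscr B^pu-l^p\|_{\mathbb V^*}$ over $u\in\mathbb U^\alpha$. By \eqref{eq:stab},
\begin{equation}\label{eq:cea}
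\gamma\|u^{p,\alpha}-\mathfrak u^p\|_k\le\|\mathscr B^pu^{p,\alpha}-l^p\|_{\mathbb V^*}\le\vartheta\dist(\mathfrak u^p,\mathbb U^\alpha).
\end{equation}
We write $\mathcal E(\alpha)$ for the $\|\cdot\|_{\mathbb P}$ norm of $p\mapsto\|u^{p,\alpha}-\mathfrak u^p\|_k$. The following theorem is proved in Appendix~\ref{app:up}.

\begin{theorem}\label{thm:up}
Let $\sigma$ be the sigmoid or $\mathrm{ReLU}^r$ with $r\ge k+2$.
\begin{enumerate}
\item[(a)] Let $1\le n\le m$, and let $X\subset H^k(\Omega)$ be any subspace of dimension at most $n$. There is an NN with $N=n+1$ outputs and $W\le C\,\Phi(n,m)$ weights such that
\begin{equation}\label{eq:main}
\dist(u,\mathbb U^\alpha)\le2\dist(u,X)+\epsilon\|u\|_{k+s}\qquad\text{for all }u\in H^{k+s}(\Omega).
\end{equation}
\item[(b)] There is an NN with $W\le Cm$ such that $\dist(u,\mathbb U^\alpha)\le\epsilon\|u\|_{k+s}$ for all $u\in H^{k+s}(\Omega)$.
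\end{enumerate}
For a constant $A_0$, the weights of both networks are bounded by $\exp(m^{A_0})$, and both estimates are achieved by coefficients with $|\mathbf c|_\infty\le\exp(m^{A_0})\|u\|_{k+s}$.
\end{theorem}

The substance is part (a). Part (b) has the classical order, compare \cite{Mha}, and is included to complete the picture.

For solutions with no extra regularity, we use the $K$-functional
\[
\mathcal K(u,\epsilon)=\inf_{g\in H^{k+s}(\Omega)}\big(\|u-g\|_k+\epsilon\|g\|_{k+s}\big).
\]

\begin{corollary}\label{cor:ls}
For every parametric problem and every $p\in\mathbb P$, the NN of Theorem~\ref{thm:up}(a) satisfies
\[
\gamma\|u^{p,\alpha}-\mathfrak u^p\|_k\le\|\mathscr B^pu^{p,\alpha}-l^p\|_{\mathbb V^*}\le\vartheta\big(2\dist(\mathfrak u^p,X)+3\mathcal K(\mathfrak u^p,\epsilon)\big).
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:main} to $g$, use the triangle inequality on both sides to pass from $g$ to $\mathfrak u^p$, and conclude with \eqref{eq:cea}.
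\end{proof}

The set $\{\mathfrak u^p\}$ is compact, so it is uniformly close to a finite-dimensional space $X$. By density of $H^{k+s}(\Omega)$, we also have $\mathcal K(\mathfrak u^p,\epsilon)\to0$ uniformly in $p$. Thus Corollary~\ref{cor:ls} contains \cite[Theorem 2.2]{LS}, under the same hypotheses and with the supremum over $\mathbb P$ in place of the mean.

\subsection{Optimality of the network size}

The next theorem, proved in Appendix~\ref{app:low}, shows that the cost in Theorem~\ref{thm:up}(a) can only be avoided by giving up the reduction in dimension.

\begin{theorem}\label{thm:low}
Fix $0<\rho<1$ and $A\ge1$. Let $\sigma$ be the sigmoid or a piecewise polynomial with finitely many pieces, and let $1\le n\le m^\rho$. There are $f_1,\dots,f_n\in C_c^\infty(\Omega)$ with $\|f_i\|_{k+s}\le1$ and the following property. Suppose that an NN and vectors $\mathbf c_i\in\mathbb R^N$ satisfy
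\begin{equation}\label{eq:fit}
\frac1n\sum_{i=1}^n\|f_i-\mathbf c_i\cdot\mathbf u^\alpha\|_k^2\le\epsilon^2.
\end{equation}
\begin{enumerate}
\item[(a)] If $\sigma$ is piecewise polynomial, then $N\ge cm$ or $W\ge c\,\Phi(n,m)$.
\item[(b)] If $\sigma$ is the sigmoid and all entries of $\alpha$ and the $\mathbf c_i$ are bounded by $\exp(m^A)$, then
\begin{equation}\label{eq:weak}
N\ge\frac{cm}{\log m}\qquad\text{or}\qquad W\ge c\left(\sqrt{\frac{nm}{\log m}}+\frac{n^2}{\log^2m}\right).
\end{equation}
\end{enumerate}
In both cases, if only the conclusion \eqref{eq:weak} is required, the $f_i$ can be chosen with $\|f_i\|_k\le C\epsilon$.
\end{theorem}

Let $\mathcal W(n,\epsilon)$ be the least $W$ such that every parametric problem with $\sup_p\|\mathfrak u^p\|_{k+s}\le1$ admits an NN with at most $W$ weights and
\[
\mathcal E(\alpha)\le\frac\vartheta\gamma\,(2\delta_n+\epsilon).
\]
The depth, the widths, and the number of outputs may depend on the problem. By the \emph{bounded sigmoid method} we mean the sigmoid LS-Net in which the weights, and the coefficients admitted in the LS problem, are bounded by $\exp(m^A)$ for a fixed $A>A_0$.

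\begin{corollary}\label{cor:law}
For $\mathrm{ReLU}^r$ with $r\ge k+2$ and all $n\ge1$,
\[
c\min\{m,\Phi(n,m)\}\le\mathcal W(n,\epsilon)\le C\min\{m,\Phi(n,m)\}.
\]
The upper bound also holds for the sigmoid. For the bounded sigmoid method, both bounds hold with $c$ replaced by $c/\log^3m$.
\end{corollary}

\begin{proof}
For the upper bound, choose $X$ with error at most $\delta_n+\epsilon/4$. Apply the cheaper part of Theorem~\ref{thm:up} with $\epsilon/2$, and use \eqref{eq:cea}.

For the lower bound, take the functions of Theorem~\ref{thm:low} for $n'=\min\{n,\lfloor\sqrt m\rfloor\}$. Let $\mu$ be uniform on $\mathbb P=\{1,\dots,n'\}$, let $\mathscr B^p$ be the Riesz map of $\mathbb V=H^k(\Omega)$, and set $l^p=\mathscr B^pf_p$. Then $\gamma=\vartheta=1$ and $\delta_n=0$, so an admissible NN satisfies \eqref{eq:fit}. Finally, $W\ge N$, and $\Phi(n',m)\ge m$ if $n'<n$.
\end{proof}

There are thus three regimes. Up to $n\approx(m/\log^2m)^{1/3}$, the optimal size is the geometric mean of the reduced dimension $n$ and the finite element dimension $m$. From there to $n\approx(m/\log m)^{1/2}$, it is $n^2\log m$. For larger $n$, a space that ignores the problem needs the fewest weights, at the price of an LS system of dimension about $m$.

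\section{Model Problems}\label{sec:model}

\subsection{Problems with algebraically decaying widths}

Fix $a>0$, and consider all parametric problems with $\sup_p\|\mathfrak u^p\|_{k+s}\le1$ and $\delta_j\le j^{-a}$ for $j\ge1$. For $\mathrm{ReLU}^r$ and for the bounded sigmoid method, the least number of weights that guarantees $\mathcal E(\alpha)\le(\vartheta/\gamma)\epsilon$ on this class is $\epsilon^{-\omega}$ up to logarithmic factors, where
\[
\omega=\begin{cases}
d/s,& a\le2s/d,\\
2/a,& 2s/d\le a\le3s/d,\\
\frac12(1/a+d/s),& a\ge3s/d.
\end{cases}
\]
The upper bound is Corollary~\ref{cor:law} with $\epsilon/3$ and $n=\lceil(3/\epsilon)^{1/a}\rceil$. For the lower bound, use the last assertion of Theorem~\ref{thm:low} with $n=\lfloor\min\{\sqrt m,(C\epsilon)^{-1/a}\}\rfloor$. The problem built in the proof of Corollary~\ref{cor:law} belongs to the class, since $\delta_j\le C\epsilon\le j^{-a}$ for $j\le n$ and $\delta_j=0$ for $j\ge n$.

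\subsection{Parametric diffusion problem}

Let $\Omega$ be convex, $\mathbb P=[-1,1]^q$, and $a^p=1+\sum_{i=1}^qp_i\psi_i$, where the $\psi_i$ are Lipschitz and $\sum_i|\psi_i|\le1/2$. Here constants may also depend on $q$ and the $\psi_i$. For $\|f\|_{L^2}\le1$, let $\mathfrak u^p\in H^1(\Omega)$ solve
\[
\int_\Omega(a^p\nabla\mathfrak u^p\cdot\nabla v+\mathfrak u^pv)\,dx=\int_\Omega fv\,dx,\qquad v\in H^1(\Omega).
\]
Testing with $v/a^p$ shows that $\mathfrak u^p$ solves a Neumann problem for $-\Delta+1$ with uniformly bounded data in $L^2$. On a convex domain such solutions are bounded in $H^2$ \cite[Theorem 3.2.1.3]{Gri}, so we may take $k=s=1$.

The operator $\mathscr B^p$ differs from the Riesz map by at most $1/2$ in norm. Truncating its Neumann series at degree $j$ in $p$ gives $\delta_n\le2^{-j}$ for $n=\binom{j+q}q$. By Theorem~\ref{thm:up}, a sigmoid LS-Net with
\[
N=O\big(\log^q(1/\epsilon)\big),\qquad W=O\big(\epsilon^{-d/2}\log^{q/2}(1/\epsilon)\big)
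\]
has error at most $\epsilon$ for every $p$. The exponent $d/2$ cannot be lowered uniformly in $f$ for the networks covered by Theorem~\ref{thm:low}: take $\psi_i=0$, $n=1$, and $f=c(-\Delta+1)f_1$.

\section{Conclusions}\label{sec:concl}

We have replaced the existence statement in the universal approximation theorem for LS-Nets by the size \eqref{eq:law}, together with an error bound valid at every parameter. For a small reduced space, an LS-Net needs about the square root of the number of entries stored by a reduced basis method, and its LS system has only one more unknown.

For the sigmoid, it remains open whether the logarithmic gap and the restriction on magnitudes can be removed from the lower bound. It would also be useful to know how much of the gain survives under a depth constraint, or is reached by gradient-based training.

\appendix
\section{Appendix: Upper bounds for the LS-Net method}\label{app:up}

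An affine change of variables, absorbed in the first layer, lets us assume $\Omega\subset[0,1]^d$. We transport the norms, which remain Hilbert norms equivalent to the standard ones. We write $|\cdot|$ for the Euclidean norm and $\HH=\mathbf 1_{(0,\infty)}$.

Fix an integer $\kappa\ge k+s+2$. The cardinal B-spline of degree $\kappa$ is of class $C^{k+1}$, has support $[0,\kappa+1]$, and satisfies
\begin{equation}\label{eq:B}
B(t)=\frac1{\kappa!}\sum_{i=0}^{\kappa+1}(-1)^i\binom{\kappa+1}i(t-i)^\kappa\,\HH(t-i)=2^{-\kappa}\sum_{i=0}^{\kappa+1}\binom{\kappa+1}iB(2t-i).
\end{equation}
Let $B_{j,\nu}(x)=\prod_{a=1}^dB(2^jx_a-\nu_a)$ for $\nu\in\mathbb Z^d$. Only the indices in $I_j=\{-\kappa,\dots,2^j-1\}^d$ contribute on the unit cube. Let $\Pi_j$ be the $L^2(\mathbb R^d)$ projection onto the splines of level $j$, with $\Pi_{-1}=0$. We use the standard estimates \cite[Chapters 2 and 3]{Coh}
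\[
\|f-\Pi_jf\|_{L^2}\le C2^{-j(k+s)}\|f\|_{H^{k+s}},\qquad \|g\|_{L^2}\asymp2^{-jd/2}|y|,\qquad \|g\|_{H^k}\le C2^{j(k-d/2)}|y|
\]
on $\mathbb R^d$, where $g=\sum_\nu y_\nu B_{j,\nu}$. Set $S_jy=2^{\lfloor j(d/2-k)\rfloor}\sum_{\nu\in I_j}y_\nu B_{j,\nu}$. Applying $\Pi_j-\Pi_{j-1}$ to a bounded linear extension of $u$ gives linear maps $T_j:H^{k+s}(\Omega)\to\mathbb R^{I_j}$ with
\begin{equation}\label{eq:multi}
u=\sum_{j\ge0}S_jT_ju\ \text{ in }H^k(\Omega),\qquad |T_ju|\le C2^{-js}\|u\|_{k+s},\qquad\|S_jy\|_k\le C|y|.
\end{equation}
Let $J$ be the least integer with $2^{-Js}\le\epsilon/C_1$, for a large constant $C_1\ge1$. Then $m\le2^{Jd}\le Cm$. Put $\tau_j=2^{-\lceil J(s+d/2)\rceil-(J-j)}$.

We first encode $n$ functions with $O(nm)$ digits, accurately enough for all their linear combinations.

\begin{proposition}\label{prop:enc}
Let $n\le m$, and let $g_1,\dots,g_n$ be orthonormal in $H^{k+s}(\Omega)$. There are integer matrices $Z_j\in\mathbb Z^{I_j\times n}$, $0\le j\le J$, with entries bounded by $m^C$, such that the splines $\tilde g_i=\sum_{j\le J}\tau_jS_j(Z_j)_{\cdot,i}$ satisfy
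\[
\Big\|\sum_iy_i(g_i-\tilde g_i)\Big\|_k\le\frac\epsilon4|y|\qquad(y\in\mathbb R^n),
\]
and
\begin{equation}\label{eq:len}
\sum_{\nu,i}\log\big(2+|(Z_j)_{\nu,i}|\big)\le Cn2^{jd}(1+J-j).
\end{equation}
\end{proposition}

\begin{proof}
Let $G_j$ have columns $T_jg_i$. By \eqref{eq:multi} and orthonormality, its spectral norm satisfies $\|G_j\|\le C2^{-js}$. Round each entry of $G_j/\tau_j$ independently to one of the two neighboring integers, without bias. An $M\times n$ matrix with independent centered entries in $[-1,1]$ has norm at most $C(\sqrt M+\sqrt n)$ with positive probability \cite[Theorem 4.4.5]{Ver}. As $n,|I_j|\le C2^{Jd}$, some outcome $Z_j$ satisfies
\[
\|G_j-\tau_jZ_j\|\le C2^{-Js}2^{-(J-j)},\qquad\|Z_j\|\le C2^{Jd/2}2^{(s+1)(J-j)}.
\]
Summing over $j\le J$ and adding the tail of \eqref{eq:multi} bounds the error by $C2^{-Js}|y|$. This constant does not depend on $C_1$, so the first claim follows for $C_1$ large.

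The second estimate bounds the entries by $m^C$. It also shows that their mean square is at most $\|Z_j\|^2/|I_j|\le C2^{(d+2s+2)(J-j)}$. Jensen's inequality gives \eqref{eq:len}.
\end{proof}

By the refinement relation in \eqref{eq:B}, we can write $\tilde g_i=\sum_{\nu\in\mathbb Z^d}b_{\nu,i}B_{J,\nu}$. The $b_{\nu,i}$ are dyadic rationals with $O(\log m)$ binary digits before and after the point.

We recover these coefficients in an auxiliary model of computation. A \emph{program} is a composition of layers acting on vectors of real \emph{registers}. Each output of a layer is an affine combination of \emph{gates} of the forms
\[
y,\qquad y\,\HH(y'),\qquad yy',
\]
where $y,y'$ are affine functions of the inputs of that layer. The \emph{width} of a layer is its total number of inputs, gates, and outputs. The \emph{cost} of a program is the sum of the squared widths. A run is \emph{safe} if $|y'|\ge1/8$ at every gate $y\,\HH(y')$.

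\begin{proposition}\label{prop:dec}
There is a program of cost $O(\Phi(n,m))$, with coefficients bounded by $m^C$ and no gates $yy'$, which runs safely on every $\nu\in\mathbb Z^d$ with $|\nu|_\infty\le2^{J+1}$ and returns $(b_{\nu,1},\dots,b_{\nu,n})$.
\end{proposition}

\begin{proof}
\emph{Step 1: words in registers.} We follow \cite{SS}. Fix an alphabet $\{1,\dots,a\}$, put $\beta=2a+2$, and store a word $w$ as
\[
\langle w\rangle=\sum_t2w_t\beta^{-t}\in[0,1).
\]
The gate $\HH(\beta\langle w\rangle-2i+1/2)$ tests whether $w$ is nonempty with $w_1\ge i$, and its argument has modulus at least $1/2$. Adding or removing a known first letter is an affine operation. A choice among finitely many such operations, according to finitely many bits, is made by gates $y\,\HH(y')$ with $y'\in\mathbb Z+1/2$.

A tape consists of two stacks. Hence one step of any fixed multitape Turing machine is performed safely by $O(1)$ layers of width $O(1)$. We let the machine idle after halting. Converting between an integer of $O(\log m)$ digits and its binary word takes $O(\log m)$ such layers. The integers $n$, $J$, $j$, and $\log_2\tau_j$ are supplied to the machines as constants.

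\emph{Step 2: retrieving a row of $Z_j$.} List the rows of $Z_j$ in lexicographic order, in binary, with signs and separators. By Proposition~\ref{prop:enc}, the list has length $\Lambda_j\le Cn2^{jd}(1+J-j)$, and each row has length $O(n\log m)$. Group consecutive rows into blocks, closing a block once its length reaches $\sqrt{\Lambda_j}$. There are at most $\sqrt{\Lambda_j}+1$ blocks, each of length $O(\sqrt{\Lambda_j}+n\log m)$.

Let $i_t$ be the number of the first row of block $t$. Let $z_t$ be the code of that block preceded by the binary word of $i_t$, and put $z_0=0$. For a row number $i$, the sum
\[
\sum_t(z_t-z_{t-1})\,\HH(i-i_t+1/2)
\]
is the code of the block containing row $i$. We accumulate it with one layer of bounded width per term.

A machine then skips $i-i_t$ rows and copies the next one. Counting down in binary on a separate tape takes $O(i-i_t+\log m)$ steps in total. The whole retrieval therefore takes $O(\sqrt{\Lambda_j}+n\log m)$ layers of bounded width.

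\emph{Step 3: combining the levels.} The function $B_{J,\nu}$ occurs in the refinement of $B_{j,\nu'}$ only if its support lies in that of $B_{j,\nu'}$. This forces
\[
\nu'\in\lfloor2^{j-J}\nu\rfloor-\{0,\dots,\kappa\}^d.
\]
So $(b_{\nu,i})_i$ is a combination of at most $(\kappa+1)^d$ rows from each level. The multipliers are dyadic rationals with $O(\log m)$ digits. A machine computes each multiplier and row number in $\log^Cm$ steps, because the refinement recursion also involves only $(\kappa+1)^d$ indices per level. For $\nu'\notin I_j$, it uses the first row with multiplier zero.

The machine keeps $n$ partial sums on one tape and updates them after each retrieval in $n\log^Cm$ steps. The width is still bounded, and the cost so far is at most
\[
C\sum_{j\le J}\sqrt{\Lambda_j}+n\log^Cm\le C\sqrt{nm}+n\log^Cm.
\]
The last term is at most $n^2$ if $n\ge\log^Cm$, and is $O(\sqrt m)$ otherwise.

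\emph{Step 4: widening.} Pad the result to $n'$ words of a common length $O(\log m)$, where $n'\in[n,2n)$ is a power of two. They occupy one register. At stage $t=0,\dots,\log_2n'-1$, there are $2^t$ registers holding $n'2^{-t}$ words each. We split all of them in half, in parallel, by moving letters one at a time. This takes $O(n2^{-t}\log m)$ layers of width $O(2^t)$, so all stages together cost
\[
C\sum_t4^t\,n2^{-t}\log m\le Cn^2\log m.
\]
Finally, we convert all words to numbers in parallel, with $O(\log m)$ layers of width $O(n)$.
\end{proof}

To pass from programs to NNs we need a perturbation estimate. The \emph{$k$-jet} of a function at a point is the list of its derivatives of orders $0,\dots,k$ there.

\begin{proposition}\label{prop:comp}
Let $R\ge2$, let $F_1,\dots,F_L$ be maps between spaces of dimension at most $R$, and put $z_0(x)=x$, $z_\ell=F_\ell\circ z_{\ell-1}$. Fix $x$. Suppose that on the $1/R$-neighborhood of $z_{\ell-1}(x)$, the map $F_\ell$ is $C^{k+1}$ with derivatives of orders $1,\dots,k+1$ bounded by $R$. Then the derivatives of $z_L$ of orders $1,\dots,k$ at $x$ are bounded by $R^{CL}$, where $C=C(k)$.

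If $\|\tilde F_\ell-F_\ell\|_{C^k}\le\zeta\le R^{-CL}$ on these neighborhoods, then the $k$-jets of $z_L$ and $\tilde z_L=\tilde F_L\circ\dots\circ\tilde F_1$ at $x$ differ by at most $R^{CL}\zeta$.
\end{proposition}

\begin{proof}
Let $T$ be a large fixed power of $R$. We claim that, at $x$,
\[
|D^iz_\ell|\le T^{i\ell}\quad(1\le i\le k),\qquad|D^i(\tilde z_\ell-z_\ell)|\le\zeta T^{(i+1)\ell}\quad(0\le i\le k).
\]
By the chain rule, a derivative of order $i\ge1$ of $z_{\ell+1}$ is a sum of $R^{O(1)}$ terms. Each is a derivative of $F_{\ell+1}$ times derivatives of $z_\ell$ whose orders sum to $i$. This proves the first claim by induction.

For the second, choose $C$ so that $\zeta T^L\le R^{-2}$. Then $\tilde z_\ell(x)$ lies in the stated neighborhood and $|D^i\tilde z_\ell|\le2T^{i\ell}$ for $i\ge1$. The $k$-jets of $\tilde F_{\ell+1}$ at $\tilde z_\ell(x)$ and of $F_{\ell+1}$ at $z_\ell(x)$ differ by at most $\zeta+R^2\zeta T^\ell$. Replacing one factor at a time bounds the difference of order $i$ by $R^{O(1)}\zeta T^{(i+1)\ell}$, which closes the induction.
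\end{proof}

Call a quantity \emph{moderate} if it is bounded by $\exp(m^C)$.

\begin{proposition}\label{prop:net}
\begin{enumerate}
\item[(a)] There is an NN with $n+1$ outputs and $O(\Phi(n,m))$ weights whose span contains a function within $e^{-m}$ of $\tilde g_i$ in $C^k([0,1]^d)$, for each $i$.
\item[(b)] There is an NN with $O(m)$ weights whose span contains a function within $e^{-m}$ of $B_{J,\nu}$ in $C^k([0,1]^d)$, for each $\nu\in I_J$.
\end{enumerate}
All weights, and the coefficients of these functions, are moderate.
\end{proposition}

\begin{proof}
\emph{Step 1: a program for the splines.} Let $P=\kappa+5$. Divide $\mathbb Z^d$ into the classes $e+P\mathbb Z^d$, $e\in\{0,\dots,P-1\}^d$, which we process in parallel. Fix $e$ and a coordinate $a$, and put $t_a=2^Jx_a$. The intervals $[\nu,\nu+\kappa+1]$ with $\nu\in e_a+P\mathbb Z$ are separated by gaps of length $4$. Call their union $\Sigma_a$.

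Let $\nu_a(x)$ and $\nu_a'(x)$ be the largest elements of $e_a+P\mathbb Z$ below $t_a+1$ and $t_a+3$, respectively. Both are found by bisection with $O(J)$ layers of bounded width. These computations are safe when $t_a+1$, respectively $t_a+3$, is at distance at least $1/8$ from $e_a+P\mathbb Z$. With $\chi(y)=\HH(y+1/4)-\HH(y-\kappa-5/4)$, compute
\[
F_e(x)=\prod_{a=1}^dB\big(t_a-\nu_a(x)\big)\,\chi\big(t_a-\nu_a'(x)\big),
\]
evaluating $B$ by the first formula in \eqref{eq:B}. Each coordinate falls into one of three cases.
\begin{enumerate}
\item[(i)] The point $t_a$ is within $1/8$ of $\Sigma_a$. Both indices are computed safely and equal the left endpoint of the nearby interval. The factor $\chi$ is computed safely and equals $1$.
\item[(ii)] The point $t_a+1$ is within $1/8$ of $e_a+P\mathbb Z$. Then $\nu_a'$ and the factor $\chi$ are computed safely, and this factor vanishes near $x$.
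\item[(iii)] Otherwise, $\nu_a$ and the factor $B$ are computed safely, and this factor vanishes near $x$.
\end{enumerate}
Hence $F_e(x)b_{\nu(x),i}=\sum_{\nu\in e+P\mathbb Z^d}b_{\nu,i}B_{J,\nu}(x)$. Using Proposition~\ref{prop:dec} and summing over $e$, we obtain a program of cost $O(\Phi(n,m))$ for $(\tilde g_i)_i$. Only a bounded number of its layers contain gates $yy'$.

\emph{Step 2: smoothing the gates.} For the sigmoid let $\theta=\sigma$. For $\mathrm{ReLU}^r$ let
\[
\theta(t)=\frac1{r!}\sum_{i=0}^r(-1)^i\binom ri\sigma(t-i).
\]
In both cases $0\le\theta\le1$, $\theta\in W^{k+2,\infty}(\mathbb R)$, $\theta'(1)>0$, and $|(\theta-\HH)^{(i)}(t)|\le Ce^{-|t|}$ for $t\ne0$ and $i\le k+1$. Replace each $\HH(y')$ by $\theta(\lambda y')$, where $\lambda=\exp(m^{C_2})$ and $C_2\ge1$ is chosen below. Call a quantity \emph{negligible} if it is $O(e^{-c\lambda})$. A moderate multiple of a negligible quantity is negligible.

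The depth, widths, and coefficients are at most $m^C$, and there are boundedly many product layers. So all register values of the exact and the smoothed programs are moderate on $[0,1]^d$, uniformly in $\lambda$. Proposition~\ref{prop:comp} now gives two facts. First, the $k$-jet of every smoothed register is moderate at every $x$. Second, if a register is computed safely at $x$, smoothing changes its $k$-jet negligibly. Indeed, on neighborhoods of moderate inverse radius the exact layers are then polynomials, and $|y'|\ge1/16$ at each threshold gate.

If some coordinate is in case (ii) or (iii), one smoothed factor of $F_e$ has a negligible jet. By the Leibniz rule, so do the smoothed $F_e$ and $F_eb_{\nu(x),i}$, whatever the unsafe parts of the program return. The exact functions vanish near $x$.

If all coordinates are in case (i), everything is safe except possibly the evaluation of $B$. We regard this evaluation as a single $C^{k+1}$ map. The function $t^\kappa(\theta-\HH)(t)$ has bounded derivatives up to order $k$. By scaling, smoothing changes $B$ by $O(\lambda^{k-\kappa})=O(1/\lambda)$ in $C^k(\mathbb R)$. By Proposition~\ref{prop:comp}, the resulting error in the jets is at most $R_0/\lambda$, where $R_0$ is moderate and independent of $\lambda$. For $C_2$ large, the smoothed program is therefore within $e^{-2m}$ of $(\tilde g_i)_i$ in $C^k([0,1]^d)$.

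\emph{Step 3: replacing gates by neurons.} Each $\theta(\lambda y')$ is exactly a combination of boundedly many neurons. Both activations are smooth near $1$, with $\sigma'(1)\sigma''(1)\ne0$. By Taylor's formula,
\[
\frac{\sigma(1+hy)-\sigma(1)}{h\sigma'(1)}\qquad\text{and}\qquad\frac{\sigma(1+hy)-2\sigma(1)+\sigma(1-hy)}{h^2\sigma''(1)}
\]
approximate $y$ and $y^2$ in $C^k([-R,R])$ with error $ChR^3$, provided that $R\ge1$ and $hR\le1/2$. Products follow by polarization.

Each smoothed layer of width $w$ is thus approximated by two layers of $O(w)$ neurons: the first copies values and evaluates $\theta$, and the second multiplies. The $C^k$ error is a moderate multiple of $h$. Consecutive affine maps are merged. If $y_i$ denote the final registers, the output layer consists of the neurons $\sigma(1+hy_i)$ and the constant neuron $\sigma(1)$. The first quotient above recovers $y_i$ from their span. By Proposition~\ref{prop:comp}, a moderate value of $1/h$ makes the total additional error at most $e^{-2m}$. Since $2ww'\le w^2+w'^2$, the number of weights is at most a constant times the cost. This proves (a).

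\emph{Step 4: proof of (b).} Keep only the computation of $\nu(x)$ and $F_e(x)$, which has bounded width and depth $O(\log m)$. Let $\iota$ be an integer linear form, with coefficients at most $m^C$, that is injective on $\{|\nu|_\infty\le2^{J+1}\}\cap\mathbb Z^d$. For each $\nu\in I_J$ in the class of $e$, use the smoothed registers to form
\[
F_e(x)\,\theta'(z_\nu)/\theta'(1),\qquad z_\nu=1+\lambda\big(\iota(\nu(x))-\iota(\nu)\big).
\]
If all coordinates are in case (i), the jet of $\theta'(z_\nu)/\theta'(1)$ differs negligibly from that of the constant $1$ when the exact index is $\nu$, and is negligible otherwise. In the other cases the whole expression has a negligible jet. It is therefore within $e^{-2m}$ of $B_{J,\nu}$ in $C^k$, for $C_2$ large.

Since $\theta^{(k+1)}$ is Lipschitz, $(\theta(z+hy)-\theta(z))/h$ approximates $y\theta'(z)$ in $C^k$ up to a moderate multiple of $h$. Take as outputs the $O(m)$ neurons that make up $\theta(z_\nu+hF_e)$ and $\theta(z_\nu)$, and treat the earlier layers as in Step 3. The outputs are fed by a layer of bounded width, so $W=O(m)$.
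\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
(a) We first regularize $X$. Put $\tau=\epsilon/2$. For $v\in H^k(\Omega)$, let $Gv$ minimize $\|v-g\|_k^2+\tau^2\|g\|_{k+s}^2$ over $g\in H^{k+s}(\Omega)$. The map $G$ is linear, and its Euler equation gives $\|Gv\|_k^2+\tau^2\|Gv\|_{k+s}^2=\langle v,Gv\rangle_k$. Hence
\[
\|Gv\|_k\le\|v\|_k,\qquad\tau\|Gv\|_{k+s}\le\|v\|_k.
\]
For $u\in H^{k+s}(\Omega)$, comparison with $g=u$ gives $\|u-Gu\|_k\le\tau\|u\|_{k+s}$ and $\|Gu\|_{k+s}\le\|u\|_{k+s}$.

Choose $g_1,\dots,g_n$, orthonormal in $H^{k+s}(\Omega)$, whose span contains $GX$. Propositions~\ref{prop:enc} and~\ref{prop:net}(a) provide the NN and a linear map $E:GX\to\mathbb U^\alpha$ with
\[
\|Eg-g\|_k\le(\epsilon/4+C\sqrt n\,e^{-m})\|g\|_{k+s}\le\tau\|g\|_{k+s}.
\]
Given $u$, let $v$ be its $H^k$ projection onto $X$, and let $\delta=\|u-v\|_k$. Writing $Gv=Gu-G(u-v)$, we obtain
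\[
\|u-Gv\|_k\le\tau\|u\|_{k+s}+\delta,\qquad\tau\|Gv\|_{k+s}\le\tau\|u\|_{k+s}+\delta.
\]
Thus $\|u-EGv\|_k\le2\delta+\epsilon\|u\|_{k+s}$. As $\|Gv\|_{k+s}\le C\epsilon^{-1}\|u\|_{k+s}$, the coefficients of $EGv$ are bounded by a moderate multiple of $\|u\|_{k+s}$.

(b) Truncate \eqref{eq:multi} at level $J$, with error at most $\frac\epsilon2\|u\|_{k+s}$. On $\Omega$, the truncation is a combination of the $B_{J,\nu}$, $\nu\in I_J$, with coefficients bounded by $m^C\|u\|_{k+s}$. Apply Proposition~\ref{prop:net}(b).
\end{proof}

\begin{remark}
In Step 4 of Proposition~\ref{prop:dec}, the parallel computations do not interact. The NN of Theorem~\ref{thm:up}(a) therefore has only $O(\sqrt{nm}+n\log^Cm)$ nonzero weights. The term $n^2\log m$ is the price of fully-connected layers.
\end{remark}

\section{Appendix: Lower bounds for the LS-Net method}\label{app:low}

We use Warren's bound \cite{War}, in the form that allows zeros (see \cite{GJ}). A list of $S$ real polynomials of degree at most $\Delta$ in $v$ variables takes at most
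\begin{equation}\label{eq:warren}
\big(8e\Delta(1+S/v)\big)^v
\end{equation}
sign vectors in $\{-,0,+\}^S$. This expression increases with $v$.

We first reduce the problem to one about matrices. Fix a closed cube in $\Omega$, and a function $\varphi\in C_c^\infty((-1,k+2)^d)$ equal to $y_1^k/k!$ on $[0,k+1]^d$. For a large integer $M$, choose $h\asymp M^{-1/d}$ and disjoint subcubes $x_j+h(-1,k+2)^d$, $1\le j\le M$. For $Y\in\{1,\dots,Q\}^{n\times M}$, put
\[
f_i^Y(x)=\frac{c_0h^{k+s}}Q\sum_{j=1}^MY_{ij}\,\varphi\Big(\frac{x-x_j}h\Big).
\]
Then $\|f_i^Y\|_t\le Cc_0h^{k+s-t}$ for integers $0\le t\le\lceil k+s\rceil$, and by interpolation for $t=k+s$. Fix $c_0$ so that $\|f_i^Y\|_{k+s}\le1/2$.

For $\xi\in[0,1]^d$, define
\[
\Delta_jg(\xi)=\sum_{l=0}^k(-1)^{k-l}\binom klg(x_j+h\xi+lhe_1),
\]
where $e_1$ is the first coordinate vector. Let $U=U(\alpha,\xi)\in\mathbb R^{N\times M}$ have columns $\Delta_j\mathbf u^\alpha(\xi)$. It depends on the values of the NN at $(k+1)M$ \emph{sample points}. We say that the NN \emph{captures} $Y$ if
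\[
\|\mathsf CU(\alpha,\xi)-Y\|_F^2\le4nM\qquad\text{for some }\xi\in[0,1]^d,\ \mathsf C\in\mathbb R^{n\times N},
\]
where $\|\cdot\|_F$ is the Frobenius norm.

\begin{proposition}\label{prop:disc}
There is $c_1>0$ with the following property. Suppose that $Q\le c_1(m/M)^{s/d}$, and that \eqref{eq:fit} holds for functions $f_i$ that coincide with $f_i^Y$ on the cube. Then $\|\mathsf CU-Y\|_F^2\le nM$ for some $\xi$, where $\mathsf C$ has rows $c_0^{-1}Qh^{-k-s}\mathbf c_i$.
\end{proposition}

\begin{proof}
We have $\Delta_jf_i^Y(\xi)=c_0Q^{-1}h^{k+s}Y_{ij}$ for every $\xi$. A $k$th difference is $h^k$ times an average of $\partial_1^kg$, so
\[
\sum_j\int_{[0,1]^d}|\Delta_jg(\xi)|^2\,d\xi\le h^{2k-d}\|g\|_k^2.
\]
Apply this to $g=\mathbf c_i\cdot\mathbf u^\alpha-f_i$ and sum over $i$. The mean over $\xi$ of $(nM)^{-1}\|\mathsf CU-Y\|_F^2$ is at most $CQ^2h^{-2s}\epsilon^2\le CQ^2(M/m)^{2s/d}$, which is at most $1$ for small $c_1$.
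\end{proof}

We use two scales that satisfy this hypothesis. With $c_2$ a small constant, they are
\[
\text{fine: } M=\lfloor c_2m\rfloor,\ Q=2^{12};\qquad\text{coarse: } M=\lceil\sqrt{nm}\rceil,\ Q=\lfloor c_1(m/M)^{s/d}\rfloor.
\]
Since $n\le m^\rho$, the coarse scale has $\log Q\asymp\log m$, and in particular $Q\ge2^{12}$.

An activation has \emph{type} $D\ge3$ if $\mathbb R$ splits into at most $D$ intervals on each of which it is a polynomial of degree at most $D$. It need not be continuous.

\begin{proposition}\label{prop:count}
Fix $A'>0$. There is a constant $\eta>0$ such that the following holds for $n\le m^\rho$ and any activation of type $D\le m^{A'}$. Each of the families of NNs below captures fewer than half of the matrices $Y$.
\begin{enumerate}
\item[(I)] At the fine scale: the NNs with $W\le\eta\sqrt{nm/\log D}$.
\item[(II)] At the fine scale: the NNs with $N\le\eta m/\log D$ and $\min\{N_{K-1},N_K\}\le\eta n/\log m$.
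\item[(III)] At the coarse scale, if $\eta n\ge d$: the NNs with $W\le\eta^2n^2\log m$ and $N\le n\log^2m$.
\end{enumerate}
In (I) and (II), the constants depend on the activation only through $A'$. In (III), $D$ is fixed and the constants may depend on it.
\end{proposition}

\begin{proof}
The \emph{rounding} of a real matrix $\hat Y$ replaces each entry by the nearest element of $\{1,\dots,Q\}$, with ties broken upward. It is determined by comparing the entries with $Q-1$ half-integers.

If $\|\hat Y-Y\|_F^2\le9nM$, then the rounding is within $4nM$ of $Y$ in the entrywise $\ell^1$ norm. The number of integer matrices of $\ell^1$ norm at most $4nM$ is at most
\[
2^{4nM}\Big(\sum_{z\in\mathbb Z}2^{-|z|}\Big)^{nM}=48^{nM}.
\]
It therefore suffices to assign such a matrix $\hat Y$ to each captured $Y$ so that at most $Q^{nM/2}$ roundings occur. The captured fraction is then at most $(48/\sqrt Q)^{nM}\le(3/4)^{nM}<1/2$.

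A \emph{pattern} records which polynomial piece of $\sigma$ is used at each sample point by each neuron under consideration. There are at most $2^{W}$ sequences of widths with at most $W$ weights. In what follows, $C$ does not depend on $\eta$.

\emph{Family (I).} Fix the widths, and take $(\alpha,\xi)\in\mathbb R^{W+d}$ as variables. For one sample point there are at most $D^W$ choices of pieces. For each choice, the inputs and outputs of all neurons are polynomials of degree at most $2(D+1)^K\le D^{CW}$. Comparing all these input polynomials with the breakpoints determines the pattern, layer by layer. By \eqref{eq:warren}, the number of patterns is at most
\begin{equation}\label{eq:pat}
\exp\big(CW(W\log D+\log m)\big).
\end{equation}
For a fixed pattern, the entries of $U$ are polynomials of degree at most $D^{CW}$.

We eliminate $\mathsf C$ by the maximal-volume principle \cite{GT}. Suppose that $\hat Y=\mathsf CU$ witnesses the capture of $Y$. Its entries are bounded by $Q+2\sqrt{nM}$. The case $U=0$ gives one rounding. Otherwise, among the square submatrices of order $\operatorname{rank}U$, let $U_{I,I'}$ have the largest absolute determinant, and put $T=U_{I,I'}^{-1}U_{I,\cdot}$. The entries of $T$ lie in $[-1,1]$ by Cramer's rule, and $\hat Y=\hat Y_{\cdot,I'}T$.

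Replace the entries of $\hat Y_{\cdot,I'}$ by the nearest multiples of $1/N$, obtaining a matrix $Y'$. Each entry of $Y'T$ is within $1$ of the corresponding entry of $\hat Y$, so $\|Y'T-Y\|_F^2\le9nM$. There are at most $\exp(CnW\log m)$ choices of $(I,I',Y')$.

For each such choice and each pattern, the entries of $Y'T$ are rational functions of degree at most $D^{CW}$, with common denominator $\det U_{I,I'}$. The rounding is determined by the signs of at most $nMQ+1$ polynomials of this degree, so \eqref{eq:pat} again bounds the number of possibilities. Including the choice of widths, the logarithm of the total count is at most
\[
C\big(\eta^2nm+n\sqrt{nm}\log m\big)=(C\eta^2+o(1))\,nm.
\]
For small $\eta$, this is less than $\frac12nM\log Q$.

\emph{Family (II).} Choose one of the layers $K-1$ and $K$ whose width is $w\le\eta n/\log m$. Discard all earlier layers, and regard the values of the chosen layer at the sample points as free variables. Together with the weights of the following layer, if there is one, this gives at most
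\[
v_1=(k+1)Mw+N(w+1)\le C\eta nm/\log m
\]
variables. The pattern of the following layer is determined by $m^C$ quadratic polynomials. So there are at most $\exp(Cv_1\log m)\le\exp(C\eta nm)$ patterns.

Adding the entries of $\mathsf C$ gives at most $v_1+nN\le C\eta nm/\log D$ variables. For a fixed pattern, the rounding of $\mathsf CU$ is determined by $Cnm$ polynomials of degree at most $2D+1$. By \eqref{eq:warren}, the logarithm of the number of roundings is at most
\[
\frac{C\eta nm}{\log D}\big(\log D+\log(1/\eta)\big)\le C\eta\log(1/\eta)\,nm.
\]
There are $O(m^2)$ choices of the layer, $w$, and $N$. For small $\eta$, the total is at most $Q^{nM/2}$.

\emph{Family (III).} Let $\ell$ be the last index with $N_\ell\le\eta n$. It exists because $N_0=d$. Each of the layers $\ell+2,\dots,K$ has more than $(\eta n)^2$ weights, so $K-\ell\le1+\log m$. Take as free variables the values of layer $\ell$ at the sample points, all later weights, and $\mathsf C$. Since $n\log^2m=o(M)$, their number is
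\[
v\le(k+1)\eta nM+W+nN\le(k+2)\eta nM.
\]
If $K-\ell\le1$, the later neurons have at most $\exp(Cv\log m)$ patterns, as in (II). If $K-\ell\ge2$, each layer after $\ell$ is adjacent to a layer of width greater than $\eta n$. Hence
\[
\sum_{i>\ell}N_i\le\frac{2W}{\eta n}\le2\eta n\log m,
\]
and there are at most $D^{2(k+1)\eta nM\log m}$ patterns.

For a fixed pattern, the entries of $\mathsf CU$ have degree at most $2(D+1)^{1+\log m}+1\le m^C$. By \eqref{eq:warren}, they have at most $\exp(Cv\log m)$ roundings. Including the choice of widths, the total is at most $\exp(C\eta nM\log m)$. As $\log Q\ge c\log m$, this is at most $Q^{nM/2}$ for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
For a given activation of type $D$, Proposition~\ref{prop:count} provides a fine matrix $Y$ that is captured by neither (I) nor (II). Every NN that captures $Y$ has $N>\eta m/\log D$, or else satisfies
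\begin{equation}\label{eq:fine}
W>\eta\sqrt{\frac{nm}{\log D}},\qquad N_{K-1},N_K>\frac{\eta n}{\log m},\qquad W\ge N_{K-1}N_K>\frac{\eta^2n^2}{\log^2m}.
\end{equation}
Also, $\|f_i^Y\|_k\le Ch^s\le C\epsilon$.

(a) Here $D$ is fixed. By Proposition~\ref{prop:disc}, the choice $f_i=f_i^Y$ already gives \eqref{eq:weak}. If $\eta n<d$, it also gives (a), because then $\Phi(n,m)\le C\sqrt{nm}$.

If $\eta n\ge d$, take a second cube in $\Omega$, disjoint from the first, and a coarse matrix $Y^*$ on it that is not captured by (III). Put $f_i=f_i^Y+f_i^{Y^*}$. An NN satisfying \eqref{eq:fit} captures both matrices. Suppose that $N\le\eta m/\log D$, so that \eqref{eq:fine} holds. If $W\le\eta^2n^2\log m$, then $N\le W/N_{K-1}\le n\log^2m$, and the NN belongs to (III), a contradiction. So $W>\eta^2n^2\log m$, which together with \eqref{eq:fine} gives $W\ge c\,\Phi(n,m)$.

(b) Let $\zeta=\exp(-m^{A+4})$. The sigmoid is within $\zeta$ of $0$ or $1$ for $|t|\ge\log(1/\zeta)$, and it is holomorphic and bounded on the strip $|\operatorname{Im}t|\le1$. Taylor polynomials of degree $O(\log(1/\zeta))$ about the midpoints of unit intervals therefore give an activation $\tilde\sigma$ of type $D=\lceil m^{A+5}\rceil$ with $\sup|\sigma-\tilde\sigma|\le\zeta$. Choose $Y$ as above for $\tilde\sigma$, and put $f_i=f_i^Y$.

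Let a sigmoid NN satisfy the hypotheses. We may assume $W\le m^3$, since \eqref{eq:weak} is otherwise immediate. The sigmoid is $1$-Lipschitz. By induction over the layers, replacing $\sigma$ by $\tilde\sigma$ changes each output by at most
\[
\zeta\big(2W\exp(m^A)\big)^K\le\zeta\exp(Cm^{A+3}).
\]
The matrix $\mathsf C$ of Proposition~\ref{prop:disc} has entries bounded by $m^C\exp(m^A)$. Each entry of $\mathsf CU$ thus changes by at most $1$, and the modified NN captures $Y$. It has the same widths as the original one. Since $\log D\asymp\log m$, the alternative \eqref{eq:fine} yields \eqref{eq:weak}.
\end{proof}

\end{document}
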